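# Matching and signing smooth eigenvectors below the detection threshold

Claude

*Autonomous unpublished manuscript*

## Summary

Smooth eigenvectors of a time-varying covariance matrix are usually recovered by aligning local estimates. We ask whether their labels and signs can be carried across a stretch of time on which the factors are too weak for local estimation. The stretch contains $T$ independent Gaussian observations of dimension $N$, with known white noise and a fixed number of factors of comparable strength. The matrix of eigenvectors moves at speed at most $\chi$ in spectral norm, and is known up to order and signs at both ends. For factors of fixed strength, and $T$ at most a small multiple of $N$, we show that consistent matching and signing is possible if and only if $T/N^{1-1/m}\to\infty$. Here $m=\lfloor 2\chi/\pi\rfloor$ for one factor, $m=2\lfloor\chi/\pi+1/2\rfloor$ for several factors with distinct eigenvalues, and $m=2\lfloor\chi/\pi+3/4\rfloor$ when eigenvalues may coalesce. Necessity is proved for $m\ge2$. With several factors, it also assumes that small eigengaps are allowed and that $\chi$ is not a jump point of $m$. Under the same assumptions we find the exponent of the minimax error probability up to a constant factor.

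*Some key words:* Coalescing eigenvalues; Information percolation; Local stationarity; Minimax error; Weak factor.

## 1. Introduction

An eigendecomposition determines neither the signs of the eigenvectors nor which eigenvector at one time continues a given eigenvector at another. Both matter in a factor model, because they decide whether a factor at the end of the sample is the same as one at the beginning, its negative, or a different factor. Motta et al. (2023) settle these choices by comparing the distance between neighbouring sample eigenvectors with $\sqrt2$. Around a point where two eigenvalues coalesce, they skip a short interval and compare the eigenvectors at its ends, an operation called $\sqrt2$-bridging. Chen et al. (2024) give another way of locating the intervals to be skipped.

Both papers assume strong factors. With white noise and eigenvalues of order $\lambda$, Theorem 2 of Motta et al. (2023) requires $\lambda\to\infty$ and $N=o(T\lambda)$. Suppose instead that, for a while, the eigenvalues sink into the noise, so that $T\lambda^2/N$ is small. Even a constant factor then produces no outlying sample eigenvalue, is asymptotically orthogonal to the leading sample eigenvector, and cannot be detected with certainty (Baik et al., 2005; Paul, 2007; Onatski et al., 2013). If the eigenvectors also travel far, then comparing the two ends gives no answer either. Can such a stretch be bridged, and how many observations must it contain?

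We show that bridging is possible with $T$ equal to a power of $N$ smaller than one, and we find the power. It is a step function of the distance that the eigenvectors may travel. For one factor, the steps occur at multiples of a quarter turn, the arc whose chord is $\sqrt2$. For several factors they occur every half turn, and the possibility of coalescence brings each step forward by an eighth of a turn. For example, take $5\pi/4<\chi<3\pi/2$ and allow small eigengaps. The critical sample size is then $N^{1/2}$ if the eigenvalues are known to be distinct, and $N^{3/4}$ if they may cross once. Further factors and further crossings do not change these powers.

Our estimator multiplies local covariance matrices without diagonalizing them. The closest statistical precedent is Kong & Valiant (2018), who estimate degree-$k$ polynomial functionals of a constant covariance matrix in a regression model from about $N^{1-1/k}$ observations. The form of our powers is the same as theirs. Products of projections were used to retain phase information by Bargmann (1964), and products of independent sample covariances appear in the noisy power method (Hardt & Price, 2014). The principle that the lowest informative moment governs the sample size is familiar from orbit recovery (Bandeira et al., 2023). Our lower bound uses the information percolation method of Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020). The one-factor problem also resembles the transport of class labels in gradual domain adaptation (Kumar et al., 2020). The contribution here is to find the exact number of matrices that must be multiplied, and to prove that no estimator of any kind achieves a smaller power.

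Section 2 defines the estimators, §3 states the results, and the Appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral norm, and $\|X\|_p=(E\|X\|^p)^{1/p}$ for a random vector $X$.

## 2. Bridging by products of covariance matrices

### 2.1. *The bridging problem*

Rescale the weak stretch to $[0,1]$. We observe independent vectors
$$
Y_t\sim\mathcal N\{0,\Gamma(t/T)\}\quad(t=1,\dots,T),\qquad \Gamma(u)=I_N+\Pi(u)\Lambda(u)\Pi(u)^{\rm T}. \tag{1}
$$
The matrix $\Pi(u)=[\Pi_1(u)|\cdots|\Pi_r(u)]$ has orthonormal columns, and $\Lambda(u)={\rm diag}\{\lambda_1(u),\dots,\lambda_r(u)\}$. Both are continuous and unknown, and the eigencurves $\lambda_j(\cdot)$ may cross. We let $\lambda>0$ denote their common scale and put $A(u)=\{\Gamma(u)-I_N\}/\lambda$.

We are given $N\times r$ matrices $P_0$ and $P_1$ containing the eigenvectors at the two ends. They represent what has been learned outside the stretch. Labelling the curves by their starting points, we have
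$$
\Pi(0)=P_0,\qquad \Pi(1)=P_1S, \tag{2}
$$
where $S$ is an unknown signed permutation matrix. To bridge the stretch is to recover $S$.

Fix positive integers $m$ and $G$. Divide $[0,1]$ into $G$ cells of equal length, and in each cell choose $m$ disjoint sets of $n=\lfloor T/(Gm)\rfloor$ observation times. Let $B_i(v)$ be the $i$th set in the cell containing $v$, and define
$$
\hat A_i(v)=\frac1{n\lambda}\sum_{t\in B_i(v)}(Y_tY_t^{\rm T}-I_N)\qquad(i=1,\dots,m).
$$
If $T<Gm$, the estimators below are set equal to $I_r$.

### 2.2. *Signing a single eigenvector*

Let $r=1$ and suppose that $\Pi$ moves at speed at most $\chi<(m+1)\pi/2$. With $v_i=i/(m+1)$, consecutive vectors $\Pi(v_i)$ are less than $\sqrt2$ apart. If $\lambda_1(u)\ge\lambda$, it follows that
$$
S\,P_1^{\rm T}A(v_m)\cdots A(v_1)P_0=\prod_{i=1}^m\frac{\lambda_1(v_i)}{\lambda}\prod_{i=0}^m\Pi(v_{i+1})^{\rm T}\Pi(v_i)\ge\cos^{m+1}\Big(\frac{\chi}{m+1}\Big)>0. \tag{3}
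$$
Thus the outcome of $m+1$ successive $\sqrt2$-signings is the sign of one number, which can be estimated directly. We take
$$
\hat S={\rm sign}\{P_1^{\rm T}\hat A_m(v_m)\cdots\hat A_1(v_1)P_0\}. \tag{4}
$$
This rule does not depend on the value of $\lambda$.

### 2.3. *Matching and signing several eigenvectors*

When $r\ge2$, the eigenvalues do not factor out of the product as they do in (3). We therefore use all products of length at most $m$. With $P=[P_0|P_1]$, define
$$
M(v_1,\dots,v_k)=P^{\rm T}A(v_k)\cdots A(v_1)P,\qquad \hat M(v_1,\dots,v_k)=P^{\rm T}\hat A_k(v_k)\cdots\hat A_1(v_1)P
$$
for $0\le k\le m$ and $v_1,\dots,v_k\in[0,1]$. Write $|\cdot|_\infty$ for the supremum of the absolute entries over all these arguments.

Let $\mathcal M_S$ be the set of arrays $M$ generated by models, of any dimension, that have bridging matrix $S$ and satisfy Conditions 1 and 2 below. The estimator is
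$$
\hat S=\mathop{\rm arg\,min}_{S}\ \inf_{M\in\mathcal M_S}|\hat M-M|_\infty, \tag{5}
$$
with ties broken in a fixed order. The array $\hat M$ has a bounded number of distinct entries, which can be computed in $O(NT)$ operations. The map from these entries to $\hat S$ depends on neither $N$ nor $T$. Coalescing points are not estimated.

## 3. Estimation theory

### 3.1. *Conditions*

Fix integers $r\ge1$ and $c\ge0$, and constants $\chi,\phi,\kappa>0$ and $K\ge2$. Throughout, $C$ denotes a positive constant that depends only on these six quantities and may change from line to line. The values of $N$, $T$ and $\lambda$ are free to vary.

*Condition* 1. For all $u,v\in[0,1]$, $\rho\{\Pi(u)-\Pi(v)\}\le\chi|u-v|$.

*Condition* 2. The following hold.

(i) For all $j$, $u$ and $v$, we have $\lambda\le\lambda_j(u)\le K\lambda$ and $|\lambda_j(u)-\lambda_j(v)|\le\phi\lambda|u-v|$.

(ii) There are points $u_1,\dots,u_c\in[0,1]$ such that, for all $u$ and $i\ne j$,
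$$
|\lambda_i(u)-\lambda_j(u)|\ge\kappa\lambda\min\{1,|u-u_1|,\dots,|u-u_c|\}.
$$

(iii) If $c=0$, then $S$ is diagonal.

Condition 1 bounds the speed of every unit linear combination of the eigenvectors. For $r=1$, it is the speed bound of Motta et al. (2023). For $r\ge2$, they bound each column separately, and the two notions of speed differ by a factor of at most $r^{1/2}$. Condition 2(ii) is a version of their transversality condition, with at most $c$ unknown coalescing points. Condition 2(iii) holds automatically if $P_0$ and $P_1$ are ordered by eigenvalue, since curves that never meet keep their order.

From now on, set
$$
m=\begin{cases}\lfloor2\chi/\pi\rfloor,&r=1,\\ 2\lfloor\chi/\pi+1/2\rfloor,&r\ge2,\ c=0,\\ 2\lfloor\chi/\pi+3/4\rfloor,&r\ge2,\ c\ge1.\end{cases} \tag{6}
$$

Table 1. *The first values of $m$*

| $\chi/\pi$ | $(0,\frac14)$ | $(\frac14,\frac12)$ | $(\frac12,1)$ | $(1,\frac54)$ | $(\frac54,\frac32)$ | $(\frac32,2)$ | $(2,\frac94)$ |
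|---|---|---|---|---|---|---|---|
| One factor | 0 | 0 | 1 | 2 | 2 | 3 | 4 |
| Several, distinct | 0 | 0 | 2 | 2 | 2 | 4 | 4 |
| Several, coalescing | 0 | 2 | 2 | 2 | 4 | 4 | 4 |

If $m=0$, no observations are needed. When $\chi<\pi/4$, the vector $\Pi_j(1)$ is the signed column of $P_1$ nearest to $\Pi_j(0)$. When the labels are known and $\chi<\pi/2$, the $\sqrt2$ rule gives the signs.

### 3.2. *The minimax error probability*

Define
$$
\eta=T\lambda^2/N,\qquad \beta=T\min(1,\lambda^2)\,\eta^{m-1}.
$$
Let $\mathcal E=\inf_{\hat S}\sup{\rm pr}(\hat S\ne S)$. The infimum is over all functions of $(Y_1,\dots,Y_T,P_0,P_1)$, and the supremum is over all models (1)–(2) that satisfy Conditions 1 and 2.

**Theorem 1.** *Assume Conditions 1 and 2, and let $m\ge1$ and $\eta\le1$. There is a choice of $G$, depending only on the fixed constants, for which the estimator (5) satisfies*
$$
{\rm pr}(\hat S\ne S)\le C\exp(-\beta/C).
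$$
*If $r=1$, the same holds for the estimator (4).*

The proof also allows the columns of $P_0$ and $P_1$ to be replaced by unit vectors that are independent of the data and have errors below a sufficiently small constant.

**Theorem 2.** *Let $m\ge2$. If $r\ge2$, assume that $\chi$ is not a jump point of (6) and that $\kappa\le\kappa_0$, where $\kappa_0>0$ is a constant depending only on $(r,c,\chi,\phi)$. There are constants $\eta_0\in(0,1]$ and $N_0$, depending only on $r$ and $m$, such that, for $\eta\le\eta_0$ and $N\ge N_0$,*
$$
\mathcal E\ge\frac1{4e}\exp(-C\beta),\qquad \mathcal E\ge\frac12-C(\eta+\beta^{1/2}).
$$

The lower bounds remain valid if $\Gamma(0)$ and $\Gamma(1)$ are known. Since $\beta\ge\eta^m$ when $\eta\le1$, the two theorems have the following consequence.

**Corollary 1.** *Consider a sequence of values of $(N,T,\lambda)$ satisfying the assumptions of Theorem 2. Then $\mathcal E\to0$ if and only if $\beta\to\infty$, and in that case $-\log\mathcal E\asymp\beta$. If $\beta\to0$, then $\liminf\mathcal E\ge1/2$. In particular, for fixed $\lambda$,*
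$$
\mathcal E\to0\quad\text{if and only if}\quad T/N^{1-1/m}\to\infty.
$$

Bridging can succeed even when no estimator has a nonvanishing correlation with the eigenvector inside the stretch.

**Proposition 1.** *Let $r=1$, $m\ge2$ and $N\ge N_0$. For every estimator $\hat x$ of unit norm, there is a model satisfying Conditions 1 and 2 under which*
$$
E\{\hat x^{\rm T}\Pi(1/m)\}^2\le C(\eta+N^{-1}).
$$

For instance, let $\lambda=1$, $\chi=\pi$ and $T\asymp N^{3/4}$. In the worst case, every estimator of $\Pi(1/2)$ is asymptotically orthogonal to it. Nevertheless, (4) finds the sign at the far end with error probability at most $C\exp(-N^{1/2}/C)$.

### 3.3. *Where the steps come from*

The proofs give the following picture for several factors. One multiplication by $A(u)$ carries the whole factor space forward by almost a quarter turn. Products of length at most $2h$ give all inner products between vectors reached by $h$ multiplications from either end. They therefore determine the relative positions of the eigenvectors along two pieces of the path, of total length almost $h\pi$.

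What remains must be bridged by proximity. Two paths that turn through $\pi/2$ in opposite directions end with opposite signs. Two paths that turn through only $\pi/4$ in opposite directions end with their labels exchanged. The second ambiguity requires an eigenvalue crossing, and it accounts for the difference between the last two lines of (6).

A rotation within the factor space would ordinarily be visible in products of length $2h+1$. If the eigengap is small, however, a slight tilt into an unknown direction conceals it until length $2h+2$. This is why $m$ is even for several factors, and why Theorem 2 requires small $\kappa$.

## 4. Discussion

The results assume independent Gaussian observations and a known noise covariance, whereas the strong-factor theory of Motta et al. (2023) allows serial dependence. We have not treated spectral density matrices, for which signs are replaced by phases. For $r\ge2$, the constants in Theorem 1 come from a compactness argument and are not explicit. The exact power of $N$ for $r\ge2$ is not determined here when $\kappa$ is large or $\chi$ is a jump point, although Theorem 1 still applies in those cases.

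## Appendix

Write $\bar\lambda=\min(1,\lambda)$. For $r\ge2$, let $\alpha=\pi/2$ if $c=0$ and $\alpha=\pi/4$ if $c\ge1$. Then (6) says that $m=2h$, where
$$
(h-1)\pi+\alpha\le\chi<h\pi+\alpha. \tag{A1}
$$

### A.1. *Products of length at most $m$ determine the bridge*

**Lemma A1.** *Let $m\ge1$. Consider two models satisfying (2) and Conditions 1 and 2, whose eigenvectors may lie in arbitrary real Hilbert spaces. Mark the second by primes. If $M=M'$, then $S=S'$.*

*Proof.* For $r=1$, this follows from (3). Let $r\ge2$, and normalize both models so that $\lambda=1$. For a unit vector $x\in\mathbb R^r$, the curve $\Pi(u)x$ lies on the unit sphere and has speed at most $\chi$. Hence
$$
\text{the angle between $\Pi(u)x$ and $\Pi(v)x$ is at most }\chi|u-v|. \tag{A2}
$$
In particular, $\Pi(u)^{\rm T}\Pi(v)$ is nonsingular when $\chi|u-v|<\pi/2$. By (A1), we can choose $\delta>0$ with
$$
\chi\delta<\pi/2,\qquad 2h\delta\le1,\qquad \chi(1-2h\delta)<\alpha.
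$$

Let $\mathcal K_i$ be the linear span of the columns of all matrices $A(v_k)\cdots A(v_1)P$ with $0\le k\le i$. Inner products between the generators of $\mathcal K_h$ are entries of $M$. Sending each generator to its primed version therefore defines a linear isometry $\Phi:\mathcal K_h\to\mathcal K_h'$, with
$$
\Phi P=P',\qquad \Phi A(u)x=A'(u)\Phi x\quad(x\in\mathcal K_{h-1}).
$$

Let $\mathcal R(u)$ be the range of $\Pi(u)$. We claim that $\mathcal R(u)\subset\mathcal K_i$ and $\Phi\mathcal R(u)=\mathcal R'(u)$ whenever $u\le i\delta$ and $i\le h$. This is clear for $i=0$. For the induction step, put $v=\max(0,u-\delta)$. Nonsingularity gives $\mathcal R(u)=A(u)\mathcal R(v)$ and $\mathcal R'(u)=A'(u)\mathcal R'(v)$, which proves the claim.

For $u\le h\delta$ and the same choice of $v$, every $z\in\mathcal R(u)$ is the orthogonal projection onto $\mathcal R(u)$ of some $x\in\mathcal R(v)\subset\mathcal K_{h-1}$. As $\Phi$ is an isometry, $\Phi z$ is the projection of $\Phi x$ onto $\mathcal R'(u)$. Thus
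$$
\Phi A(u)z=\Phi A(u)x=A'(u)\Phi x=A'(u)\Phi z.
$$
It follows that $Q(u)=\Pi'(u)^{\rm T}\Phi\Pi(u)$ is orthogonal, is continuous on $[0,h\delta]$, and satisfies $Q(u)\Lambda(u)=\Lambda'(u)Q(u)$. Except at finitely many points, $\Lambda(u)$ has distinct diagonal entries, so $Q(u)$ is a signed permutation matrix. By continuity, $Q(u)=Q(0)=I_r$ throughout $[0,h\delta]$.

Starting from the other end gives $Q(v)=Q(1)=S'^{\rm T}S$ on $[1-h\delta,1]$. Call this matrix $Q$. For $u=h\delta$ and $v=1-h\delta$, we obtain
$$
\Pi(u)^{\rm T}\Pi(v)=\Pi'(u)^{\rm T}\Pi'(v)Q.
$$
Let $e_j$ be the $j$th coordinate vector. By the $(j,j)$ entry of this identity and (A2), the angle between $\Pi'_j(u)$ and $\Pi'(v)Qe_j$ is less than $\alpha$. The angle between $\Pi'_j(u)$ and $\Pi'(v)e_j$ is also less than $\alpha$. Hence $Qe_j$ and $e_j$ make an angle less than $2\alpha$.

If $c\ge1$, this angle is less than $\pi/2$, so $Qe_j=e_j$. If $c=0$, then $Q$ is diagonal and the angle is less than $\pi$, with the same conclusion. Thus $S=S'$. □

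**Lemma A2.** *Let $m\ge1$. There is $\Delta\in(0,2]$, depending only on the fixed constants, such that $|M-M'|_\infty\ge\Delta$ whenever $M\in\mathcal M_S$, $M'\in\mathcal M_{S'}$ and $S\ne S'$.*

*Proof.* Otherwise, there is a sequence of pairs of models with fixed $S\ne S'$ and $|M-M'|_\infty\to0$. The kernels $\Pi(u)^{\rm T}\Pi(v)$ and the functions $\Lambda(u)/\lambda$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, for both members of the pair, and the points $u_1,\dots,u_c$ converge as well.

Each limiting kernel is positive semidefinite, so it is the Gram kernel of an orthonormal $r$-frame in a real Hilbert space. Define the end matrices by (2). Conditions 1 and 2 are closed conditions on the kernel, the eigencurves and the points $u_i$, so they hold in the limit. The entries of $M$ are polynomials in the values of the kernel, of $\Lambda/\lambda$ and of $S$. The two limits therefore have $M=M'$, contradicting Lemma A1. □

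### A.2. *Proof of Theorem 1*

**Lemma A3.** *Let $1\le k\le m$, and let $\hat A_1,\dots,\hat A_k$ be computed as in §2.1 from disjoint sets $B_1,\dots,B_k$ of $n$ times each. Put $\bar A_i=E\hat A_i$, and suppose that $\eta_n=n\lambda^2/N\le1$. For fixed unit vectors $x,y$ and $2\le p\le n\bar\lambda^2$,*
$$
\|y^{\rm T}(\hat A_k\cdots\hat A_1-\bar A_k\cdots\bar A_1)x\|_p\le C\Big(\frac{p}{n\bar\lambda^2\eta_n^{k-1}}\Big)^{1/2}.
$$

*Proof.* If $X\sim\mathcal N(0,\Sigma)$, Gaussian integration by parts gives $E\|X\|^p\le\{{\rm tr}\,\Sigma+p\rho(\Sigma)\}E\|X\|^{p-2}$. By Hölder's inequality,
$$
\|X\|_p^2\le{\rm tr}\,\Sigma+p\rho(\Sigma). \tag{A3}
$$

Write $\Gamma_t=\Gamma(t/T)$, $x_0=x$, $x_i=\hat A_ix_{i-1}$ and $w_i=\max_{t\le T}\|\Gamma_t^{1/2}x_i\|_p$. We first show that, for any fixed matrix $D$,
$$
\|D(\hat A_i-\bar A_i)x_{i-1}\|_p\le4\Big(\frac{b_D}{n\lambda^2}\Big)^{1/2}w_{i-1},\qquad b_D=\max_t\{{\rm tr}(D\Gamma_tD^{\rm T})+p\rho(D\Gamma_tD^{\rm T})\}. \tag{A4}
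$$

The vector $x_{i-1}$ is independent of the observations in $B_i$. Take independent copies $Y_t'$ of these observations, and put $\xi_t=(Y_t+Y_t')/\sqrt2$ and $\xi_t'=(Y_t-Y_t')/\sqrt2$. These are independent $\mathcal N(0,\Gamma_t)$ vectors, and
$$
Y_tY_t^{\rm T}-Y_t'Y_t'^{\rm T}=\xi_t\xi_t'^{\rm T}+\xi_t'\xi_t^{\rm T}.
$$
Let $g$ have entries $g_t=\xi_t'^{\rm T}x_{i-1}$ for $t\in B_i$. Jensen's inequality, followed by (A3) conditionally on $g$, bounds the left side of (A4) by
$$
\frac2{n\lambda}\Big\|\sum_{t\in B_i}g_tD\xi_t\Big\|_p\le\frac{2b_D^{1/2}}{n\lambda}\|g\|_p.
$$
Given $x_{i-1}$, the $g_t$ are independent centred Gaussians with variances $\sigma_t^2=\|\Gamma_t^{1/2}x_{i-1}\|^2$. A second use of (A3) gives
$$
\|g\|_p^2\le\Big\|\sum_{t\in B_i}\sigma_t^2+p\max_{t\in B_i}\sigma_t^2\Big\|_{p/2}\le(n+pn^{2/p})w_{i-1}^2\le4nw_{i-1}^2,
$$
because $pn^{2/p}\le np^{2/p}\le3n$ for $2\le p\le n$. This proves (A4).

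Next take $D=\Gamma_s^{1/2}$. Since $\lambda^2\le N$ and $p(1+\lambda)^2\le4n\lambda^2\le4N$, we have $b_D\le CN$. Also, for every vector $z$,
$$
\|\Gamma_s^{1/2}A(t/T)z\|\le C(1+\lambda)^{1/2}\|\Pi(t/T)^{\rm T}z\|\le C\|\Gamma_t^{1/2}z\|.
$$
Averaging over $t\in B_i$ gives $\|\Gamma_s^{1/2}\bar A_ix_{i-1}\|_p\le Cw_{i-1}$. Together with (A4), this yields $w_i\le C\eta_n^{-1/2}w_{i-1}$, and so
$$
w_i\le C(1+\lambda)^{1/2}\eta_n^{-i/2}.
$$

Finally, the difference in the lemma equals $\sum_{i=1}^ky_i^{\rm T}(\hat A_i-\bar A_i)x_{i-1}$, where $y_i=\bar A_{i+1}\cdots\bar A_ky$ is nonrandom and bounded. Apply (A4) with $D=y_i^{\rm T}$, for which $b_D\le Cp(1+\lambda)$. The result follows from $(1+\lambda)/\lambda\le2/\bar\lambda$. □

We now prove the theorem. The function $A$ has spectral norm at most $K$ and Lipschitz constant at most $2K\chi+\phi$. The factors in each product in $\hat M$ are independent, so
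$$
|E\hat M-M|_\infty\le mK^{m-1}(2K\chi+\phi)/G.
$$
Choose $G$ to make this at most $\Delta/5$. If $T<Gm$, then $\beta\le Gm$ and the theorem holds by enlarging $C$. Otherwise $n\ge T/(2Gm)$, and
$$
\beta_n=n\bar\lambda^2\eta_n^{m-1}\ge\beta/(2Gm)^m.
$$

Apply Lemma A3 with $p=\beta_n/C_1$, where the constant $C_1\ge1$ is large enough to make its bound at most $\Delta/(5e)$ for all $k\le m$. If $p\ge2$, Markov's inequality shows that each entry of $\hat M-E\hat M$ exceeds $\Delta/5$ in absolute value with probability at most $e^{-p}$. If $p<2$, the theorem again holds by enlarging $C$.

There are at most $4r^2(m+1)G^m$ distinct entries. Hence $|\hat M-M|_\infty\le2\Delta/5$ with probability at least $1-C\exp(-\beta/C)$. By Lemma A2, (5) is correct whenever $|\hat M-M|_\infty<\Delta/2$. For (4), use (3) and take $\Delta=2\cos^{m+1}\{\chi/(m+1)\}$.

If the columns of $P$ are replaced by independent unit vectors with errors at most $\Delta/(25K^m)$, the same argument applies conditionally on them. The bias increases by at most $2\Delta/25$, so the total error remains below $\Delta/2$. □

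### A.3. *Least favourable models*

Let $d=\lfloor N/(4m)\rfloor$. For $N\ge N_0$, we have $d\ge N/(8m)$, and we can reserve $r+2$ coordinates together with $2m$ further disjoint blocks of $d$ coordinates. A *hidden vector* is supported on one block, where its entries are independent uniform signs divided by $d^{1/2}$. Different hidden vectors use different blocks. Let $s$ be another independent uniform sign.

We construct random models that satisfy Conditions 1 and 2 for every value of these signs. In them, $P_0$, $P_1$, $\Gamma(0)$ and $\Gamma(1)$ are nonrandom, and $S$ is a one-to-one function of $s$.

*One factor.* Let $P_0$ and $P_1$ be two reserved coordinate vectors, and let $U_1,\dots,U_{m-1}$ be hidden vectors. The curve $\Pi$ visits
$$
P_0,\ U_1,\ \dots,\ U_{m-1},\ sP_1
$$
along quarter circles, at constant speed $m\pi/2\le\chi$. Take $\lambda_1(u)=\lambda$. Then $S=s$ and $A(u)=L(u)L(u)^{\rm T}$, where $L=\Pi$.

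*Two factors.* Put $k=h-1$. Let $V_0,\dots,V_{2k}$ be $N\times2$ matrices whose columns are all mutually orthogonal. The columns of $V_0$ and $V_{2k}$ are reserved coordinate vectors, and all other columns are hidden vectors. If $k=0$, there is only the nonrandom matrix $V_0$. Let $W$ be one more hidden vector.

Define a frame $V(u)$ in three stages. It first moves from $V_0$ to $V_k$ at speed $\chi$, along the arcs $V_{i-1}\cos x+V_i\sin x$ with $0\le x\le\pi/2$. It then rests at $V_k$. Finally, it moves in the same way from $V_k$ to $V_{2k}$. Since $\chi$ is not a jump point, the first inequality in (A1) is strict. The resting stage therefore has duration $1-k\pi/\chi>\alpha/\chi$.

On a proper initial part of the resting stage, let $\theta(u)$ increase strictly from $0$ to $\alpha$, with Lipschitz constant smaller than $\chi$. Choose it to be quadratic near each end of this part, with zero slope at the ends, and constant outside it. Then $\{\sin2\theta(u)\}^{1/2}$ is Lipschitz. Until the end of this part, set
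$$
a=\cos2\theta,\qquad q=\sin2\theta,\qquad b=0.
$$
If $c=0$, keep these functions constant afterwards. If $c\ge1$, use the remainder of the resting stage to decrease $q^{1/2}$ linearly from $1$ to $0$, with $a=0$ and $b=1-q$, and keep them constant afterwards. In both cases, $q$ vanishes outside the resting stage.

For small $\epsilon>0$, define
$$
D=\left\{\tfrac32I_2+\epsilon^2\begin{pmatrix}a-q&b\\ b&-a-q\end{pmatrix}\right\}^{1/2},\qquad L=VD+\epsilon q^{1/2}W\,(1,\ s),\qquad A=LL^{\rm T}. \tag{A5}
$$
The matrix $D$ does not depend on $s$. Let $R(\theta)$ be the plane rotation through $\theta$. Direct multiplication gives
$$
\Omega=L^{\rm T}L=\tfrac32I_2+\epsilon^2\begin{pmatrix}a&b+sq\\ b+sq&-a\end{pmatrix}=R(s\theta)\,{\rm diag}(\tfrac32+\epsilon^2\psi,\ \tfrac32-\epsilon^2\psi)\,R(s\theta)^{\rm T}.
$$
Here $\psi=1$, except that for $c\ge1$ we have $\psi=q+s(1-q)$ after $\theta$ has reached $\pi/4$. Thus $A=\Pi\Lambda\Pi^{\rm T}/\lambda$, with
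$$
\Pi=L\Omega^{-1/2}R(s\theta),\qquad \Lambda=\lambda\,{\rm diag}(\tfrac32+\epsilon^2\psi,\ \tfrac32-\epsilon^2\psi).
$$

Outside the resting stage, $L\Omega^{-1/2}=V$ and $\theta$ is constant. During the resting stage, $L\Omega^{-1/2}$ has Lipschitz constant $O(\epsilon)$, uniformly in $N$ and in the signs. Since $\theta$ has Lipschitz constant smaller than $\chi$, Condition 1 holds for small $\epsilon$. So does Condition 2(i). Fix such an $\epsilon$, with $\epsilon^2\le1/8$.

The eigengap is $2\lambda\epsilon^2|\psi|$. It is constant unless $c\ge1$ and $s=-1$, in which case $\psi$ has one zero and has nonzero derivative there. Condition 2(ii) therefore holds for all sufficiently small $\kappa$.

Take $P_0=V_0$ and $P_1=V_{2k}R(\alpha)$. Then $S=I_2$ if $s=1$, and $S=R(-2\alpha)$ if $s=-1$. The latter matrix is $-I_2$ when $c=0$ and a signed exchange when $c\ge1$. Since $q(0)=q(1)=0$, the end covariance matrices are nonrandom.

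*More than two factors.* Add $r-2$ constant factors on unused reserved coordinates, with distinct constant eigenvalues in $[\lambda,5\lambda/4]$. The conditions continue to hold for $\kappa\le\kappa_0$, with a suitable $\kappa_0>0$. These coordinates carry no information about $s$ and will be ignored.

### A.4. *Proof of Theorem 2*

The next lemma is the comparison underlying the results of Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020). We include a proof of the form we need.

**Lemma A4.** *Let $s$ and a finite family $(z_e)$ be signs with any joint distribution. Suppose that we observe $y_e=\nu_ez_e+\xi_e$, where the $\nu_e\ge0$ are known and the $\xi_e$ are independent standard Gaussians, independent of the signs. The second moment of the posterior mean of $s$ does not decrease if, instead, each $z_e$ is revealed independently with probability $\min(1,\nu_e^2)$ and is otherwise erased.*

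*Proof.* Replace one observation at a time, and condition on all the others. Drop the index $e$, and let $\mu$ be the conditional mean of $z$. The conditional mean of $s$ given $z$ is affine in $z$, and the observation depends on the signs only through $z$. It therefore suffices to compare the variances of the updated mean of $z$.

For the erasure observation, this variance is $(1-\mu^2)\min(1,\nu^2)$. For the Gaussian observation, put $\tau=\tanh(\nu y)$, and let $E_0$ denote expectation when $z$ is uniform. The law of $y$ has density $1+\mu\tau$ relative to its law under $E_0$, and the updated mean is $(\mu+\tau)/(1+\mu\tau)$. By symmetry of $\tau$ under $E_0$, its variance is
$$
(1-\mu^2)^2E_0\frac{\tau^2}{1+\mu\tau}=(1-\mu^2)^2E_0\frac{\tau^2}{1-\mu^2\tau^2}\le(1-\mu^2)E_0\tau^2.
$$
Finally, $E_0\tau^2=E_0(z\tau)=E\tanh(\nu^2+\nu\xi)\le\min(1,\nu^2)$, since $\tanh$ is odd and has Lipschitz constant one. □

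In the models of §A.3, we may write
$$
Y_t=\lambda^{1/2}\sum_lf_{tl}L_l(t/T)+Z_t,
$$
where $L_l$ are the one or two columns of $L$, and the $f_{tl}$ and $Z_t$ are independent and standard Gaussian. We give the statistician additional information, which can only reduce the Bayes error. First, reveal every $|f_{tl}|$. Second, if there are two columns, write $Z_t=(Z_{t1}+Z_{t2})/\sqrt2$ with independent standard Gaussian $Z_{t1},Z_{t2}$, and reveal the two vectors $\lambda^{1/2}f_{tl}L_l(t/T)+Z_{tl}/\sqrt2$ separately.

*The graph.* Introduce a factor vertex for each pair $(t,l)$, carrying the sign of $f_{tl}$. Introduce a hidden vertex for each nonzero entry of a hidden vector, carrying the sign of that entry. Add a root carrying the sign $+1$.

Join $(t,l)$ to every hidden coordinate on which $L_l(t/T)$ is nonzero. Join it by one edge to the root if $L_l(t/T)$ has a nonzero component on the reserved coordinates. That component lies on a known line, and we project the observation onto this line. The graph is nonrandom, simple and bipartite.

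After known rescalings, each edge carries an observation as in Lemma A4, and all remaining observations are pure noise. The sign $z_e$ is the product of the signs at the endpoints of $e$, multiplied by $s$ on certain edges, which we call twisted. For one factor, these are the root edges belonging to the last quarter circle. For two factors, by (A5), they are the edges between $(t,2)$ and the coordinates of $W$. Since $\|L_l\|^2\le2$,
$$
\nu_e^2\le4\lambda f_{tl}^2\quad\text{on root edges},\qquad \nu_e^2\le4\lambda f_{tl}^2/d\quad\text{on other edges}. \tag{A6}
$$

Apply Lemma A4 conditionally on the $|f_{tl}|$. Call an edge open if its sign is revealed, and call a cycle odd if it has an odd number of twisted edges. Suppose that no odd cycle is open. We can then assign signs $g(x)$ to the vertices, with $g=1$ at the root, such that on each open edge $xy$ we have $g(x)g(y)=-1$ exactly when the edge is twisted. Multiplying the vertex signs by $g$ and replacing $s$ by $-s$ preserves both the prior and the revealed signs. The posterior mean of $s$ in the erasure experiment is then zero.

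Consequently, the posterior mean $\mu_s$ of $s$ in the Gaussian experiment satisfies
$$
E\mu_s^2\le{\rm pr}(\text{some odd cycle is open}). \tag{A7}
$$

*Counting cycles.* An odd cycle through the root contains at least $m-1$ hidden vertices, and hence at least $m$ factor vertices. For one factor, it must leave the root through the first quarter circle and return through the last, visiting each of $U_1,\dots,U_{m-1}$. For two factors, it must contain a coordinate of $W$. Each of its two paths from the root to that coordinate visits all of $V_1,\dots,V_k$ or all of $V_{2k-1},\dots,V_k$, with no requirement if $k=0$. This gives at least $2k+1=m-1$ hidden vertices.

Each factor vertex of a cycle is incident to two of its edges, and these pairs of edges are open independently. Use (A6) and $Ef_{tl}^4=3$. A pair is open with probability at most $48\lambda^2/d^2$ if neither edge meets the root, and at most $48\lambda\bar\lambda/d$ otherwise. Put
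$$
\zeta=96TN\lambda^2/d^2\le6144\,m^2\eta,
$$
and choose $\eta_0$ so that $\zeta\le1/2$. Both pair probabilities are then at most $\zeta/2$, so every cycle is open with probability at most $1/2$.

There are at most $(2TN)^\ell$ cycles with $\ell$ factor vertices that avoid the root, and at most $(2T)^\ell N^{\ell-1}$ that contain it. The expected number $H$ of open odd cycles therefore satisfies
$$
H\le\sum_{\ell\ge2}\zeta^\ell+96T\bar\lambda^2\sum_{\ell\ge m}\zeta^{\ell-1}\le2\zeta^2+C\beta. \tag{A8}
$$

*The error probability.* The Bayes error for $s$ is $E(1-|\mu_s|)/2$, and it is a lower bound for $\mathcal E$. By (A7), it is at least $(1-H^{1/2})/2$. With (A8), this proves the second inequality of Theorem 2.

For the first, open edge $e$ when $\omega_e\le\min(1,\nu_e^2)$, where the $\omega_e$ are independent uniform variables on $[0,1]$. The event that a given cycle is not open is decreasing in the independent variables $f_{tl}^2$ and $-\omega_e$. Harris's inequality states that decreasing events of independent real variables are positively correlated (Boucheron et al., 2013, Theorem 2.15). Since $1-x\ge e^{-2x}$ on $[0,1/2]$, it gives
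$$
{\rm pr}(\text{no odd cycle is open})\ge e^{-2H}.
$$
Using $(1-|\mu_s|)/2\ge(1-\mu_s^2)/4$, together with (A7) and (A8), we conclude that
$$
\mathcal E\ge\tfrac14e^{-2H}\ge\tfrac14\exp(-1-C\beta).\qquad\square
$$

### A.5. *Proof of Proposition 1*

Use the one-factor models of §A.3, in which $\Pi(1/m)=U_1$. The mutual information between $U_1$ and the data is at most the average Kullback–Leibler divergence of the model from pure noise. This equals $T\{\lambda-\log(1+\lambda)\}/2\le T\lambda^2/4$.

For a fixed unit vector $x$, the variable $d^{1/2}x^{\rm T}U_1$ is sub-Gaussian with variance proxy one. Hence $E\exp\{d(x^{\rm T}U_1)^2/4\}\le\sqrt2$. Apply the variational inequality $E_{\mathbb P}F\le{\rm KL}(\mathbb P\,\|\,\mathbb Q)+\log E_{\mathbb Q}e^F$, with $\mathbb P$ the joint law of $U_1$ and the data and $\mathbb Q$ the product of their marginals. It gives
$$
\frac d4E(\hat x^{\rm T}U_1)^2\le\frac{T\lambda^2}4+\log\sqrt2.
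$$
The average of $E(\hat x^{\rm T}U_1)^2$ over the models is thus at most $(T\lambda^2+2)/d$, and at least one model satisfies the same bound. □
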